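\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tO}{\tilde O}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Robustness by Majority: A Short Proof of the Parameter Bounds\\ for Robust Memorization in ReLU Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Moon and Yun bounded the number of parameters that a ReLU network needs to memorize $N$ points of $\R^d$ robustly, for every robustness ratio $\rho\in(0,1)$. We give a short proof of their bounds. For $\rho$ up to order $\log^{-3/2}N$, our network takes a majority vote among lookup tables indexed by random grids. For larger $\rho$, it is the nearest-neighbor rule. The argument assumes no earlier memorization theorem. It also removes the error that their theorem allows for moderate $\rho$, and lowers the bound there to $\tO(\sqrt N+d)$ once $d$ exceeds a constant multiple of $\log^3N$.
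\end{abstract}

\section{Introduction}

A network memorizes a dataset if it returns the right label at each of the $N$ data points. For ReLU networks and separated data, this takes about $\sqrt N$ parameters \citep{goldberg,vardi}. \textbf{Robust memorization} asks for the right label on a whole ball of radius $\mu$ around each point. If points with different labels are at least $2\epsilon$ apart, the difficulty is measured by the \emph{robustness ratio} $\rho=\mu/\epsilon$. \citet{kim} proved upper and lower bounds on the parameter count for all $\rho\in(0,1)$. Most of their proof is devoted to the upper bound, and our purpose is to simplify it.

\subsection{What is Known So Far?}

\textbf{Existing Lower Bounds.}
\citet{li} showed that $\Omega(\sqrt{Nd})$ parameters are needed when $\rho$ is close to $1$. \citet{kim} made this bound depend explicitly on $\rho$, and added a second bound that comes from the width of the first layer (Theorem~\ref{thm:lb}).

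\medskip\noindent\textbf{Existing Upper Bounds.}
The network of \citet{yu} works for every $\rho$ and has $\tO(Nd^2)$ parameters. \citet{egosi} reduced the width to $O(\log N)$ for $\rho=O(1/\sqrt d)$ by a random projection. \citet{kim} obtained the first bounds that are sublinear in $N$ (Theorem~\ref{thm:ub}). The later work of \citet{yang} refines the trade-off between width and depth in the non-robust problem.

The only proof of Theorem~\ref{thm:ub} that we know is the original one. It has three constructions, all relying on a Johnson--Lindenstrauss projection. The first places every ball inside a cell of one grid and memorizes the cell indices by the theorem of \citet{vardi}. The second treats the balls group by group, and bounds the volume on which each group disturbs the others. The third reduces to the theorem of \citet{yu} through five cases.

\subsection{Summary of Contribution}

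\begin{itemize}[leftmargin=*]
\item \textbf{One Argument for Almost All $\rho$.}
We use several independent grids and let them vote. A perturbation of small Euclidean norm can affect only a minority of them. This one observation covers all $\rho$ up to order $\log^{-3/2}N$. Above that level, the required bound follows from the nearest-neighbor rule. The Johnson--Lindenstrauss lemma, the volume estimates and the five cases are no longer needed. Our upper bound uses just two outside facts: Hoeffding's inequality and the expected norm of a Gaussian matrix.
\item \textbf{A Stronger Conclusion.}
Memorization is exact in every regime, and the rate $\tO(\sqrt N+d)$ extends from $\rho$ of order $1/(N\sqrt d)$ to $\rho$ of order $\min\{d^{-1/2},\log^{-3/2}N\}$. We also recover the bounds of \citet{kim} on width, depth and bit complexity, and include a condensed proof of their lower bound.
\end{itemize}

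\noindent\textbf{Sources of the Ideas.}
Memorizing the indices of grid cells is the idea of \citet{kim}. Our lookup table is a stripped-down form of the construction of \citet{vardi}, which rests on bit extraction \citep{bmm}. The random grids are the locality-sensitive hash functions of \citet{datar}. In nearest-neighbor search, \citet{sankowski} split a random map into blocks so that every short vector is short in some block, and \citet{cn} use a majority of sketches that is correct for all queries at once. \citet{gluch} use random partitions to make classifiers robust. Computing a difference of two maxima in width $O(d)$ is as in \citet{hanin}. Our contribution is to combine these into a proof of Theorem~\ref{thm:ub}.

\section{Preliminaries}

\subsection{Notation}

Write $[m]=\{1,\dots,m\}$ and $\{t\}=t-\floor t$. Floors of vectors are taken coordinatewise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\B(x,\mu)$ is the open ball of radius $\mu$ about $x$. Throughout,
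\[
n=\min\{N,d\},\qquad w=1+\rho^2n,\qquad k=\ceil{\log_2N}+4,\qquad \rho_0=\frac1{512\,k^{3/2}}.
\]

\subsection{Dataset and Robust Memorization}

For $N\ge C\ge2$, the class $\DD_{d,N,C}$ consists of the datasets $\D=\{(x_i,y_i)\}_{i\in[N]}\subset\R^d\times[C]$ in which the points are distinct and every label occurs. The \emph{separation} and the \emph{spread} of $\D$ are
\[
\epsilon=\tfrac12\min_{y_i\ne y_j}\|x_i-x_j\|,\qquad \Delta=\max_{i,j}\|x_i-x_j\|/\epsilon .
\]
A function $f$ \emph{$\rho$-robustly memorizes} $\D$ if $f=y_i$ on $\B(x_i,\rho\epsilon)$ for each $i$.

The notation $\tO$ hides factors polylogarithmic in $N$, $d$ and $\Delta$. The bounds of \citet{kim} also hide $\log\Delta$, which enters through the radius $R$ in their proofs. A bound sublinear in $N$ must depend on the geometry of the data in some way \citep{sontag}.

\subsection{ReLU Neural Network}\label{sec:nets}

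Let $\sigma(t)=\max\{t,0\}$, and let $\clip(t)=\sigma(t)-\sigma(t-1)\in[0,1]$. A network of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise between them. Its width $W$ is the size of its largest hidden layer. All weights and biases count as parameters, even zero ones, so there are $O(Wd+W^2L)$ parameters.

We describe networks as programs on real registers. An instruction overwrites one register by $\alpha+c\,\sigma(\beta)$, where $c$ is a constant and $\alpha,\beta$ are affine functions of the registers. Since $t=\sigma(t)-\sigma(-t)$, an instruction on $r$ registers is one hidden layer of width $2r+1$. Each of $\clip$, $|\cdot|$ and the maximum of two numbers takes $O(1)$ instructions. Running networks in parallel adds their widths, and composing them adds their depths. Affine maps are absorbed into the adjacent layer.

\subsection{Why Only Binary Labels Matter}\label{sec:normal}

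The change of variable $x\mapsto(x-x_1)/\epsilon$ is absorbed into the first layer. The $\ceil{\log_2C}$ binary digits of $y_i-1$ can be computed in parallel and recombined in the last layer, which multiplies the width by $\ceil{\log_2C}\le k$. For upper bounds we may therefore assume that $y_i\in\{0,1\}$, that both labels occur, and that
\begin{equation}\label{eq:normal}
\|x_i\|\le\Delta\ \text{ for all }i,\qquad \|x_i-x_j\|\ge2\ \text{ whenever }y_i\ne y_j .
\end{equation}
The goal is then a network that equals $y_i$ on $\B(x_i,\rho)$ for each $i$.

\section{Necessary Number of Parameters}\label{sec:lb}

We first record the lower bound against which the constructions are measured.

\begin{theorem}[{\citealp[Theorem 3.1]{kim}}]\label{thm:lb}
Let $\rho\in(0,1)$. If every dataset in $\DD_{d,N,2}$ is $\rho$-robustly memorized by some network with at most $P$ parameters, then
\[
P=\Omega\Bigl(wd+\min\bigl\{(1-\rho^2)^{-1/2},\sqrt d\,\bigr\}\sqrt N\Bigr).
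\]
\end{theorem}

The proof is in Appendix~\ref{app:lb}. It uses the datasets and ideas of \citet{kim}, with one trace computation in place of their two lemmas on subspaces.

\section{Sufficient Number of Parameters}\label{sec:ub}

The main theorem is Theorem~4.2 of \citet{kim}, with a stronger part (ii). Their network for (ii) may err on a prescribed fraction $\eta>0$ of each ball, whereas ours makes no error. We display the additive term $d$, which they leave implicit.

\begin{theorem}\label{thm:ub}
Let $\rho\in(0,1)$. Every $\D\in\DD_{d,N,C}$ is $\rho$-robustly memorized by a network with $\tO(\Phi+d)$ parameters, where
\begin{enumerate}[label=\upshape(\roman*),itemsep=1pt]
\item $\Phi=\sqrt N$ if $\rho\le\frac1{5N\sqrt d}$;
\item $\Phi=Nd^{1/4}\rho^{1/2}$ if $\frac1{5N\sqrt d}<\rho\le\frac1{5\sqrt d}$;
\item $\Phi=Nd^2\rho^4$ if $\rho>\frac1{5\sqrt d}$.
\end{enumerate}
\end{theorem}

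The three regimes play no part in our constructions. The theorem follows by arithmetic from the next two propositions. All three statements are proved in Appendix~\ref{app:ub}.

\begin{proposition}[Voting]\label{prop:vote}
If $\rho\le\rho_0$, every $\D\in\DD_{d,N,C}$ is $\rho$-robustly memorized by a network of width $\tO(w)$ and depth $\tO(\sqrt N)$. It has $\tO(w^2\sqrt N+wd)$ parameters.
\end{proposition}

\begin{proposition}[Nearest Neighbor]\label{prop:nn}
If $\rho<1$, every $\D\in\DD_{d,N,C}$ is $\rho$-robustly memorized by a network of width $O(d\log C)$ and depth $O(N)$. It has $\tO(Nd^2)$ parameters.
\end{proposition}

\noindent\textbf{Tight Bounds for Moderate $\rho$.}
For $\rho\le\min\{\rho_0,1/\sqrt d\}$ we have $w\le2$. Proposition~\ref{prop:vote} then gives $\tO(\sqrt N+d)$ parameters, which matches Theorem~\ref{thm:lb} up to the hidden logarithms. This range contains all of regime (ii) when $d\ge(5\rho_0)^{-2}=\Theta(\log^3N)$. We have not optimized the constants or the powers of the logarithms.

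\section{Key Proof Ideas}

\textbf{One Grid.}
Map the input to $\R^k$ by a Gaussian matrix $G_t$, add a random shift, and record the unit cell in which it lands. With probability at least $7/8$, a given data point lands away from the walls of its cell and shares the cell with no point of the other label. The grid votes $1$ if the cell of the input contains a point of label $1$. This is a membership test in a set of at most $N$ integers, and it takes depth $\tO(\sqrt N)$.

\medskip\noindent\textbf{Many Grids.}
An adversary can defeat one grid by choosing the perturbation $v$ along a row of $G_t$. It cannot do so for many grids at once. If $G$ is the stack of $G_1,\dots,G_T$, then
\[
\sum_{t=1}^T\|G_tv\|^2\le\|G\|^2\|v\|^2\qquad\text{for every }v .
\]
With $T=\tO(w)$, this forces three quarters of the terms to be small. The inequality holds on the whole ball, which is why no error remains.

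\medskip\noindent\textbf{Discontinuities.}
A ReLU network cannot compute the cell index correctly near a wall. We never need to know what it computes there. Every vote lies in $[0,1]$, so the faulty votes are outnumbered whatever their values.

\section{Conclusion}

A vote among random grids and the nearest-neighbor rule together give all three upper bounds of \citet{kim}, with exact memorization. In dimension at least a constant times $\log^3N$, the vote also closes the gap in their moderate regime, up to logarithms. For constant $\rho$, a polynomial gap between Theorems~\ref{thm:lb} and~\ref{thm:ub} remains.

\appendix

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to bound $P$ below by each term separately.

\medskip\noindent\textbf{Step 1} (Width).
Let $t=\min\{N-1,d\}$. Give label $1$ to the origin and label $2$ to the basis vectors $e_1,\dots,e_t$. Add $2e_1,3e_1,\dots$ with label $2$ until there are $N$ points. The balls have radius $\rho/2$.

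Let $W_1\in\R^{m\times d}$ be the first weight matrix of a robust memorizer, and let $\Pi$ be the orthogonal projection onto its row space. For $j\le t$, the points $\frac12\Pi e_j$ and $e_j-\frac12\Pi e_j$ have the same image under $W_1$. If $\|\Pi e_j\|<\rho$, they would lie in balls with different labels. Hence
\[
t\rho^2\le\sum_{j=1}^d\|\Pi e_j\|^2=\operatorname{tr}\Pi\le m .
\]
Since also $m\ge1$, we get $P\ge md=\Omega(wd)$.

\medskip\noindent\textbf{Step 2} (VC-Dimension).
Let $r=\min\{d,\floor{1/(1-\rho^2)}\}$, so that $r-1\le\rho^2r$. For $l\in[\floor{N/2}]$, put $c_l=4l\sqrt d\,e_1$ and take any $\xi_l\in\{\pm1\}^r\times\{0\}^{d-r}$. Give label $2$ to $c_l+\xi_l$ and label $1$ to $c_l-\xi_l$. Add one distant point if $N$ is odd. Then $\epsilon=\sqrt r$.

For $j\in[r]$, the point $c_l+e_j$ is at distance $\sqrt{r-1}\le\rho\epsilon$ from $c_l+\xi_{lj}\xi_l$. By continuity, any robust memorizer $f$ satisfies $2f(c_l+e_j)-3=\xi_{lj}$. So networks with at most $P$ parameters shatter these $M=r\floor{N/2}$ points.

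There are at most $2^P$ architectures, because the hidden widths sum to at most $P$. Each has VC-dimension at most $V=cP^2$, for an absolute integer $c\ge1$ \citep{goldberg}. By Sauer's lemma, either $M\le V$ or $2^M\le2^P(eM/V)^V$. In both cases $M=O(P^2)$, so $P=\Omega(\sqrt{rN})$.
\end{proof}

\section{Proofs for Section~\ref{sec:ub}}\label{app:ub}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:arith}

\begin{proof}
Put $\tau=\rho\sqrt d$. The three values of $\Phi$ are $\sqrt N$, $N\tau^{1/2}$ and $N\tau^4$, with breaks at $\tau=\frac1{5N}$ and $\tau=\frac15$. In particular, $N\tau^4\le\Phi$ in every regime.

If $\rho>\rho_0$, then $Nd^2\le\rho_0^{-4}N\tau^4=O(\Phi\log^6N)$, and Proposition~\ref{prop:nn} gives the result.

If $\rho\le\rho_0$, use Proposition~\ref{prop:vote}. In regimes (i) and (ii), we have $w\le2$ and $\sqrt N\le\sqrt5\,\Phi$. In regime (iii), we have $w\le26\tau^2$ and $wd\le d+N\tau^2\le d+25\Phi$. Either way, $w^2\sqrt N+wd=O(\Phi+d)$.
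\end{proof}

\subsection{Robust Memorization by Voting}\label{app:vote}

We use two standard facts.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item A sum of $T$ independent $\{0,1\}$-valued variables exceeds its mean by $aT$ or more, where $a>0$, with probability at most $e^{-2a^2T}$ \citep{hoeffding}.
\item A $p\times q$ matrix of independent standard normal entries has expected operator norm at most $\sqrt p+\sqrt q$ \citep[Theorem 5.32]{vershynin}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
Normalize as in Section~\ref{sec:normal}, and set
\[
\delta=\frac1{64k},\qquad T=32k+\ceil{64\rho^2n/\delta^2}=O(k^2w).
\]

\noindent\textbf{Stage I} (Choosing the Grids).
For $t\in[T]$, let $A_t(x)=G_tx+\theta_t\in\R^k$. The rows of $G_t$ are standard Gaussian vectors in the span of $x_1,\dots,x_N$, the shift $\theta_t$ is uniform in $[0,1)^k$, and all these choices are independent. Call $t$ \emph{good for $i$} if
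\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item every coordinate of $A_t(x_i)$ is at distance at least $2\delta$ from $\Z$, and
\item $\floor{A_t(x_i)}\ne\floor{A_t(x_j)}$ for every $j$ with $y_j\ne y_i$.
\end{enumerate}
Condition (a) fails with probability at most $4\delta k=1/16$. If $y_j\ne y_i$, the $k$ coordinates of $G_t(x_i-x_j)$ are independent normal variables of variance at least $4$, by \eqref{eq:normal}. Each lies in $(-1,1)$ with probability at most $1/\sqrt{2\pi}<1/2$. So (b) fails with probability at most $N2^{-k}\le1/16$.

Thus $t$ is bad for $i$ with probability at most $1/8$. By Hoeffding's inequality, the probability that some $i$ has $T/4$ or more bad indices is at most $Ne^{-T/32}\le1/16$.

Stack the $G_t$ into one matrix $G$. The span has dimension at most $n$, so $\mathbb E\|G\|\le\sqrt{Tk}+\sqrt n$. By Markov's inequality, $\|G\|$ exceeds twice this bound with probability at most $1/2$. We can therefore fix an outcome in which
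\begin{equation}\label{eq:outcome}
\text{each $i$ has fewer than $T/4$ bad indices,}\qquad\text{and}\qquad\|G\|^2\le8(Tk+n).
\end{equation}

\noindent\textbf{Stage II} (Counting the Disturbed Grids).
Let $x\in\B(x_i,\rho)$ be arbitrary. The number of $t$ with $\|G_t(x-x_i)\|>\delta$ is at most
\[
\frac{\|G(x-x_i)\|^2}{\delta^2}\le\frac{8k\rho^2}{\delta^2}\,T+\frac{8n\rho^2}{\delta^2}\le\frac T8+\frac T8,
\]
by $\rho\le\rho_0=\delta/(8\sqrt k)$ and the choice of $T$. Call $t$ \emph{reliable} for $(i,x)$ if it is good for $i$ and $\|G_t(x-x_i)\|\le\delta$. By \eqref{eq:outcome}, fewer than $T/2$ indices are unreliable, hence at most $(T-1)/2$. For reliable $t$, condition (a) gives
\begin{equation}\label{eq:cell}
\floor{A_t(x)}=\floor{A_t(x_i)},\ \text{ and all coordinates of $A_t(x)$ are at distance at least $\delta$ from $\Z$.}
\end{equation}

\noindent\textbf{Stage III} (Taking the Vote).
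By \eqref{eq:outcome}, there is an integer $b=O(\log(N\Delta))$ with $2^{b-1}\ge\|G\|(\Delta+1)+1$. Add the integer $2^{b-1}$ to every coordinate of every $\theta_t$. This preserves (a), (b) and \eqref{eq:cell}, and now $A_t$ maps all the balls into $[0,2^b)^k$. Number the cells of this cube by
\[
\kappa_t(x)=\sum_{l=1}^k2^{b(l-1)}\floor{A_t(x)_l}\in\{0,\dots,2^{bk}-1\},
\qquad\text{and let}\quad S_t=\{\kappa_t(x_j):y_j=1\}.
\]
The $t$-th voter $f_t$ evaluates the formula for $\kappa_t(x)$, using Lemma~\ref{lem:floor} for the $k$ floors. It then tests membership in $S_t$ by Lemma~\ref{lem:table}, with $s=\ceil{\sqrt N}$. It has width $O(k)$ and depth $O(bk\sqrt N)$, and its output always lies in $[0,1]$. Define
\[
f(x)=\clip\Bigl(\sum_{t=1}^Tf_t(x)-\frac{T-1}2\Bigr).
\]

Let $x\in\B(x_i,\rho)$. If $t$ is reliable, then by \eqref{eq:cell} the floors are computed exactly and the cell number is $\kappa_t(x_i)$. By (b), this number belongs to $S_t$ if and only if $y_i=1$. So $f_t(x)=y_i$ for all but at most $(T-1)/2$ indices. The sum of the votes is therefore at most $(T-1)/2$ if $y_i=0$, and at least $(T+1)/2$ if $y_i=1$. In both cases $f(x)=y_i$.

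With the voters run in parallel, $f$ has width $O(Tk)=\tO(w)$ and depth $\tO(\sqrt N)$.
\end{proof}

\subsection{Robust Memorization by the Nearest Neighbor}\label{app:nn}

\begin{proof}[Proof of Proposition~\ref{prop:nn}]
Normalize as in Section~\ref{sec:normal}. Define affine functions $q_j$ and a network $f$ by
\[
q_j(x)=\frac{2\langle x,x_j\rangle-\|x_j\|^2}{1-\rho},\qquad
f(x)=\clip\Bigl(\max_{j:\,y_j=1}q_j(x)-\max_{j:\,y_j=0}q_j(x)\Bigr).
\]
If $x\in\B(x_i,\rho)$ and $y_j\ne y_i$, then
\[
q_i(x)-q_j(x)=\frac{\|x-x_j\|^2-\|x-x_i\|^2}{1-\rho}\ge\frac{(2-\rho)^2-\rho^2}{1-\rho}=4 .
\]
So the argument of $\clip$ is at least $4$ if $y_i=1$, and at most $-4$ if $y_i=0$. Hence $f(x)=y_i$. A program that stores $x$ and two running maxima computes $f$ with $d+O(1)$ registers and $O(N)$ instructions.
\end{proof}

\subsection{Lemmas for Appendix~\ref{app:vote}}

\begin{lemma}[Floor]\label{lem:floor}
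Let $b\ge1$ be an integer and let $\gamma\in(0,1)$. Some network of width $O(1)$ and depth $O(b)$ outputs $\floor z$ and $\{z\}$ for every $z\in[0,2^b)$ with $\{z\}\le1-\gamma$.
\end{lemma}

\begin{proof}
Start with $u=z$. For $j=b-1,\dots,0$, set
\[
u\leftarrow u-2^j\clip\bigl(1+(u-2^j)/\gamma\bigr).
\]
As long as $\{u\}=\{z\}$, either $u\ge2^j$ or $u\le2^j-\gamma$. The step subtracts $2^j$ in the first case and does nothing in the second. It therefore preserves $\{u\}$ and takes $u$ from $[0,2^{j+1})$ into $[0,2^j)$. At the end, $u=\{z\}$ and $z-u=\floor z$.
\end{proof}

\begin{lemma}[Lookup, after \citealp{vardi}]\label{lem:table}
Let $b,s\ge1$ be integers, and let $S\subseteq\{0,\dots,2^b-1\}$ satisfy $1\le|S|\le s^2$. Some network $h:\R\to[0,1]$ of width $O(1)$ and depth $O(bs)$ equals $1$ on $S$ and $0$ on $\Z\setminus S$.
\end{lemma}

\begin{proof}
Sort $S$ and cut it into at most $s$ runs of at most $s$ elements each. List the $l$-th run as $a_1,\dots,a_s$, with repetitions if needed. Let $p_l$ be its least element, and let $u_l=\sum_{j=1}^sa_j2^{-bj}\in[0,1)$ be its code. On input $z$, compute
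\[
u=u_1+\sum_{l\ge2}(u_l-u_{l-1})\clip(z-p_l+1)
\]
in $O(s)$ instructions. For integer $z$, the sum telescopes to the code of one run, and this is the run containing $z$ if $z\in S$. Now set $h=0$ and repeat $s$ times:
\[
(a,u)\leftarrow\bigl(\floor{2^bu},\{2^bu\}\bigr),\qquad h\leftarrow\max\{h,\,1-|z-a|\}.
\]
The first assignment uses Lemma~\ref{lem:floor} with $\gamma=2^{-bs}$. For integer $z$ it is exact, because $u$ remains a multiple of $\gamma$ in $[0,1)$. So $a$ passes through the elements of the selected run, and $h$ ends at $1$ if $z$ is among them and at $0$ otherwise. For every real $z$, the update keeps $h$ in $[0,1]$.
\end{proof}

\subsection{Width, Depth and Bit Complexity}

The proof of Theorem~\ref{thm:ub} is complete. We now check that the same networks give its extended form \citep[Theorem B.1]{kim}. Bit complexity is the number of fixed-point bits per parameter. As in that paper, bounds on it also hide logarithms of $\max_i\|x_i\|$, $1/\epsilon$ and $1/(1-\rho)$.

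\begin{theorem}
With $\tau=\rho\sqrt d$, the network in Theorem~\ref{thm:ub} can be chosen to satisfy the following bounds.
\begin{center}\upshape
\begin{tabular}{cccc}
\toprule
Regime & Width & Depth & Bit complexity\\
\midrule
(i) & $\tO(1)$ & $\tO(\sqrt N)$ & $\tO(\sqrt N)$\\
(ii) & $\tO(1)$ & $\tO(N\tau^{1/2})$ & $\tO(\tau^{-1/2})$\\
(iii) & $\tO(\tau^2)$ & $\tO(N)$ & $\tO(1)$\\
\bottomrule
\end{tabular}
\end{center}
Its architecture depends only on $N,d,C,\rho$ and an upper bound on $\Delta$.
\end{theorem}

These are the bounds of \citet{kim}, except that their last entry is $\tO(N)$.

\begin{proof}
\textbf{Case I: $\rho\le\rho_0$.}
Take $s=\ceil{\sqrt N}$, $\ceil{\tau^{-1/2}}$ and $1$ in the three regimes, so that $s^2=O(N)$. In Stage III, split $S_t$ into at most $\ceil{N/s^2}$ sets of size at most $s^2$. Test them one after another by Lemma~\ref{lem:table}, and keep the largest answer. The width is still $\tO(w)$, and the depth is $\tO(N/s)$. The estimates on $w$ in Appendix~\ref{app:arith} give the stated width, and show that the parameter count is $\tO(w^2N/s+wd)=\tO(\Phi+d)$.

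Round the coefficients of the initial affine map, normalization included, so that each coordinate changes by at most $\delta/2$ on the balls. This needs $\tO(1)$ bits. Compute the floors in $\kappa_t$ with $\gamma=\delta/2$. By \eqref{eq:cell}, reliable votes are unchanged. Since $2/\delta$ is an integer, all other constants in the program are dyadic rationals with $\tO(s)$ bits. Each layer merges a bounded number of affine maps, so its parameters also have $\tO(s)$ bits.

\medskip\noindent\textbf{Case II: $\rho>\rho_0$.}
Here $d\le\rho_0^{-2}\tau^2$ and $\tau>\rho_0$. So the network of Proposition~\ref{prop:nn} has width $\tO(\tau^2)$, and its depth $O(N)$ is also $\tO(N\tau^{1/2})$. This gives the stated width and depth in each regime. Write each $q_j$ as a function of the unnormalized input, and round its coefficients to $\tO(1)$ bits so that it changes by at most $1$ on the balls. The argument of $\clip$ changes by at most $2$, so the output there is unchanged.

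\medskip
In both cases, padding with idle neurons and layers up to the bounds on width and depth gives a common architecture.
\end{proof}

\end{document}
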